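\documentclass[12pt,leqno]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{mathrsfs}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[hidelinks,bookmarks=false]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathscr E}
\newcommand{\D}{\mathscr D}
\newcommand{\FC}{\mathscr F C_b^{L^2}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Osc}{\operatorname{Osc}}

\title{{\bf An elementary proof of the spectral gap criterion on Gaussian path space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

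\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Wu and Wen on continuous Volterra--Gaussian processes over a finite time interval. For the Ornstein--Uhlenbeck form, the logarithmic Sobolev, Poincar\'e and weak Poincar\'e inequalities are each equivalent to boundedness of the transfer operator $K_F^*$. The logarithmic Sobolev inequality is obtained directly on path space from $\log x\le x-1$ and the stability of Gaussian laws. The argument also yields the optimal constants, the threshold $H=\frac12$ for fractional Brownian motion, and the logarithmic Sobolev inequalities for the damped and $L^2$ forms.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a real Brownian motion $B$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2=L^2([0,T])$. Our object is the centered Gaussian process
\[
B^F_t=\int_0^tF(t,s)\dd B_s,\qquad t\in[0,T],
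\]
under two assumptions, which are in force throughout.
\begin{enumerate}
\item[(S1)] The deterministic kernel $F$ is measurable, vanishes for $s>t$, and satisfies $F(t,\cdot)\in L^2$ for all $t$.
\item[(S2)] $B^F$ has a version with continuous paths.
\end{enumerate}
The law of this version on $W_T=C([0,T];\R)$ is denoted by $\mu=\mu^F$, and its covariance by
\[
R(s,t)=\langle F(s,\cdot),F(t,\cdot)\rangle .
\]
The kernel $1_{\{s\le t\}}$ gives $R(s,t)=s\wedge t$. Fractional Brownian motion with Hurst index $H\in(0,1)$ arises from a kernel $K_H$ (see \cite{DU}), and has
\begin{equation}\label{eq:RH}
R(s,t)=\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big).
\end{equation}

As in \cite{WW}, the test functions form the class $\FC$ of all
\[
G(\gamma)=g\Big(\int_0^Tg_1(s,\gamma_s)\dd s,\dots,\int_0^Tg_m(s,\gamma_s)\dd s\Big),\qquad\gamma\in W_T,
\]
where $g\in C_b^1(\R^m)$, each $g_i(s,x)$ is continuous, and each $\partial_xg_i$ is continuous and bounded. This class is stable under $G\mapsto\varphi\circ G$ for $\varphi\in C^1(\R)$. The derivative of $G$ in a direction $h$ is
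\[
D_hG(\gamma)=\langle DG(\gamma),h\rangle,\qquad
DG(\gamma)(s)=\sum_{i=1}^m\partial_ig\;\partial_xg_i(s,\gamma_s),
\]
and $DG$ is a bounded continuous map from $W_T$ to $C([0,T])$. Let $\HH$ consist of the absolutely continuous $h$ with $h(0)=0$ and $\|h\|_\HH:=\|h'\|_2<\infty$. The Malliavin gradient $\nabla G(\gamma)$ represents $h\mapsto D_hG(\gamma)$ in $\HH$. The Ornstein--Uhlenbeck (O-U) form and the $L^2$ form are
\[
\E_{OU}(G,G)=\int\|\nabla G\|_\HH^2\dd\mu,\qquad
\E_{L^2}(G,G)=\int\|DG\|_2^2\dd\mu .
\]

For Gaussian measures, the logarithmic Sobolev inequality is due to Gross \cite{Gr}, and a semigroup proof was given by Bakry--\'Emery \cite{BE}. On Riemannian path space, Fang \cite{Fang} obtained a spectral gap, and Aida--Elworthy \cite{AE}, Hsu \cite{Hsu} and Capitaine--Hsu--Ledoux \cite{CHL} obtained logarithmic Sobolev inequalities. Fan \cite{Fan} studied the fractional case, and Chen--Sun--Wu \cite{CSW} treated Volterra kernels under additional hypotheses. For invariant measures of analytic Ornstein--Uhlenbeck semigroups, van Neerven \cite[Theorem 2.4]{vN}, building on work of Chojnowska-Michalik and Goldys, characterized the Poincar\'e inequality by an embedding of Hilbert spaces.

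Wu--Wen \cite{WW} showed that, when $\E_{OU}$ is closable, its logarithmic Sobolev, Poincar\'e and weak Poincar\'e inequalities are all equivalent to boundedness of $K_F^*$. Their proof uses the Clark--Ocone and It\^o formulas, in the manner of \cite{CHL}, and an identification of two cores of the form. One could instead quote Gross's theorem, but that theorem contains the main difficulty.

Here we prove the equivalence (Theorem \ref{thm:main}) without quoting any functional inequality. We write $B^F$ in law as $n^{-1/2}(X_1+\dots+X_n)$, with independent copies $X_k$ of the whole path, and bound the entropy by the cost of deleting one summand at a time. As $n\to\infty$, the mean value theorem turns this cost into the energy. This is a shortening of Gross's tensorization argument: it needs no two-point inequality, no central limit theorem and no reduction to finite dimensions. Stochastic calculus, semigroups and integration by parts are not needed either. The separate results of \cite{WW} on closability, quasi-regularity and the Bismut--Elworthy--Li formula are neither used nor reproved.

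Section 2 expresses the gradients and the norm of $K_F^*$ through the covariance. Section 3 proves the functional inequalities and applies them to fractional Brownian motion.

\section{Covariance of $F$-Gaussian processes}

If $t_n\to t$, the centered Gaussian variables $B^F_{t_n}-B^F_t$ tend to zero almost surely, so their variances tend to zero. Hence $R$ is continuous, and
\begin{equation}\label{eq:moment}
\int\|\gamma\|_2^2\,\mu(\mathrm d\gamma)=\int_0^TR(t,t)\dd t=\|F\|^2_{L^2([0,T]^2)}<\infty .
\end{equation}
For $a\in C([0,T])$, put
\[
Q_F(a)=\iint R(s,t)a(s)a(t)\dd s\dd t,\qquad
Q_1(a)=\iint (s\wedge t)\,a(s)a(t)\dd s\dd t .
\]
Being a limit of Riemann sums, $\gamma\mapsto\langle a,\gamma\rangle$ is centered Gaussian under $\mu$, with variance $Q_F(a)$.

\subsection{The operator $K_F$ and the quadratic forms}

Set $K_Fu(t)=\langle F(t,\cdot),u\rangle$ for $u\in L^2$, and give $\HH^F=K_F(L^2)$ the quotient norm. The damped gradient $\nabla^FG(\gamma)$ represents $h\mapsto D_hG(\gamma)$ in $\HH^F$, and the damped form is
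\[
\E(G,G)=\int\|\nabla^FG\|_{\HH^F}^2\dd\mu .
\]
By Fubini's theorem,
\[
\sup_{\|u\|_2\le1}\langle a,K_Fu\rangle^2=\Big\|\int_0^Ta(t)F(t,\cdot)\dd t\Big\|_2^2=Q_F(a).
\]
Take $a=DG(\gamma)$, and note that $\HH$ is the space $\HH^F$ of the kernel $1_{\{s\le t\}}$. This gives
\begin{equation}\label{eq:grad}
\|\nabla^FG\|_{\HH^F}^2=Q_F(DG),\qquad\|\nabla G\|_\HH^2=Q_1(DG).
\end{equation}

\begin{defn}
Let $\mathscr A$ be one of $\E$, $\E_{OU}$, $\E_{L^2}$. If $(\mathscr A,\FC)$ is closable in $L^2(\mu)$, then $(\mathscr A,\D(\mathscr A))$ denotes its closure. Otherwise we put $\D(\mathscr A)=\FC$.
\end{defn}

Our statements thus include the closed forms considered in \cite{WW}, and require no closability hypothesis.

\subsection{The operator $K_F^*$}

Let $\mathcal S\subset L^2$ be the space of step functions. The transfer operator is the linear map $K_F^*:\mathcal S\to L^2$ with $K_F^*1_{[0,t]}=F(t,\cdot)$. We write $\|K_F^*\|\in[0,\infty]$ for its operator norm with respect to $\|\cdot\|_2$. The next lemma is an instance of Mercer's observation \cite{Me} that positivity of a continuous kernel can be tested with either sums or integrals.

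\begin{lem}\label{lem:K}
Let $0\le C<\infty$. Then $\|K_F^*\|^2\le C$ if and only if $Q_F(a)\le CQ_1(a)$ for all $a\in C([0,T])$.
\end{lem}

\begin{proof}
The kernel $k(s,t)=C(s\wedge t)-R(s,t)$ is continuous. For $g=\sum_ic_i1_{[0,t_i]}$ and $a\in C([0,T])$,
\begin{align*}
C\|g\|_2^2-\|K_F^*g\|_2^2&=\sum_{i,j}c_ic_jk(t_i,t_j),\\
CQ_1(a)-Q_F(a)&=\iint k(s,t)a(s)a(t)\dd s\dd t .
\end{align*}
Each such integral is a limit of such sums, namely its Riemann sums. Each such sum is a limit of such integrals: take $a=\sum_ic_ip_{i,n}$, where $p_{i,n}$ is a continuous probability density on $[0,T]$ supported within $1/n$ of $t_i$. So all the sums are nonnegative exactly when all the integrals are.
\end{proof}

\section{Functional inequalities}

\subsection{An entropy inequality}

For $U\ge0$ let $\Ent(U)=\EE[U\log(U/\EE U)]$. Define
\[
\psi(u,v)=u\log\frac uv-u+v\ge0,\qquad u\ge0,\ v>0,
\]
with $0\log0=0$. For $u,v>0$, Taylor's formula for $x\log x$ gives
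\begin{equation}\label{eq:taylor}
\psi(u,v)=\frac{(u-v)^2}{2\xi}\quad\text{for some $\xi$ between $u$ and $v$.}
\end{equation}

\begin{lem}\label{lem:ent}
Let $X_1,\dots,X_n$ be independent. Let $U$ be a measurable function of $(X_1,\dots,X_n)$, and let $U_k$ be a measurable function of $(X_j)_{j\ne k}$, all with values in a compact subset of $(0,\infty)$. Then
\[
\Ent(U)\le\sum_{k=1}^n\EE\,\psi(U,U_k).
\]
\end{lem}

\begin{proof}
Put $\rho_k=\EE[U\mid X_1,\dots,X_k]/\EE[U\mid X_1,\dots,X_{k-1}]$, so that $\rho_1\cdots\rho_n=U/\EE U$. Integrating $\rho_k$ over $X_k$ alone gives $1$, hence $\EE[U_k\rho_k]=\EE U_k$. The inequality $\log x\le x-1$ at $x=U_k\rho_k/U$ reads
\[
U\log\rho_k\le U\log\frac U{U_k}-U+U_k\rho_k .
\]
Take expectations and sum over $k$.
\end{proof}

\begin{remark}
Lemma \ref{lem:ent} is an inequality of Massart \cite{Ma}, who developed an approach of Ledoux; see also \cite[Theorem 6.6]{BLM}. The proof above is the usual telescoping proof of the tensorization of entropy.
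\end{remark}

\subsection{Logarithmic Sobolev inequalities}

For each of the three forms, it is enough to prove $\Ent_\mu(G^2)\le C\mathscr A(G,G)$ on $\FC$. Indeed, a nonzero $G\in\D(\mathscr A)$ is the limit of some $G_n\in\FC$, both in the form norm and almost everywhere. Fatou's lemma then applies to $\Ent_\mu(G_n^2)=\int\psi(G_n^2,\mu(G_n^2))\dd\mu$.

\begin{thm}[\textbf{Damped logarithmic Sobolev inequality}]\label{thm:damped}
For every $G\in\D(\E)$,
\[
\Ent_\mu(G^2)\le2\E(G,G).
\]
\end{thm}

\begin{proof}
Let $G\in\FC$, $\varepsilon>0$ and $f=G^2+\varepsilon$. Take independent paths $X_1,\dots,X_n$ with law $\mu$, and set
\[
S=\frac{X_1+\dots+X_n}{\sqrt n},\qquad S_k=S-\frac{X_k}{\sqrt n},\qquad c_n=\sqrt{1-\frac1n}.
\]
These are centered Gaussian processes. Comparing covariances, $S$ has law $\mu$ and $S_k$ has the law of $c_nX_1$. Moreover $S_k$ is independent of $X_k$. Lemma \ref{lem:ent} with $U=f(S)$ and $U_k=f(S_k)$ therefore gives
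\begin{equation}\label{eq:key}
\Ent_\mu(f)\le\iint n\,\psi\Big(f\big(c_nx+\tfrac y{\sqrt n}\big),f(c_nx)\Big)\,\mu(\mathrm dx)\mu(\mathrm dy).
\end{equation}

Fix $x,y\in W_T$. By \eqref{eq:taylor} and the mean value theorem, the integrand equals
\[
\frac{(D_yf(z_n))^2}{2\xi_n},
\]
where $z_n$ lies on the segment from $c_nx$ to $c_nx+y/\sqrt n$, and $\xi_n\ge\varepsilon$ lies between the values of $f$ at its endpoints. As $n\to\infty$, we have $z_n\to x$ in $W_T$ and $\xi_n\to f(x)$. The integrand is at most $\|y\|_2^2\sup_z\|Df(z)\|_2^2/(2\varepsilon)$, which is integrable by \eqref{eq:moment}. Dominated convergence and $D_yf=2G\,D_yG$ yield
\[
\Ent_\mu(f)\le\iint\frac{(D_yf(x))^2}{2f(x)}\,\mu(\mathrm dx)\mu(\mathrm dy)
\le2\iint\langle DG(x),y\rangle^2\,\mu(\mathrm dy)\mu(\mathrm dx).
\]
The integral in $y$ is $Q_F(DG(x))$, so the right side is $2\E(G,G)$ by \eqref{eq:grad}. Let $\varepsilon\downarrow0$.
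\end{proof}

\begin{remark}
The inequality is that of Gross \cite{Gr}, stated for $\mu^F$. His proof tensorizes over random signs. It then needs a sharp inequality on two points, and the central limit theorem to reach the Gaussian law. With Gaussian summands the law is exact for every $n$, and no inequality for a single summand is required, because that summand is small. We do not know a reference for this variant, although it may be folklore; see \cite{Le} for a discussion of the many proofs of Gross's inequality.
\end{remark}

For the converse we test with a bounded function of one normalized linear functional. This idea is taken from \cite{WW}, where the sine is used. The hyperbolic tangent lets a single computation give both the boundedness of $K_F^*$ and the best constant. Write $\Osc(G)=\operatorname{ess\,sup}G-\operatorname{ess\,inf}G$.

\begin{prop}[\textbf{Weak Poincar\'e inequality, O-U case}]\label{prop:weak}
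Suppose that, for some $A\in[0,\infty)$ and some $r\in[0,\frac14)$,
\[
\Var_\mu(G)\le A\,\E_{OU}(G,G)+r\Osc(G)^2,\qquad G\in\FC .
\]
Then $\|K_F^*\|<\infty$. If $r=0$, then $\|K_F^*\|^2\le A$.
\end{prop}

\begin{proof}
For $\lambda>0$ let $v(\lambda)=\EE\tanh^2(\lambda Z)$, where $Z$ is standard normal. Given $a\in C([0,T])$ with $Q_F(a)>0$, consider
\[
G(\gamma)=\tanh\Big(\lambda\langle a,\gamma\rangle/\sqrt{Q_F(a)}\Big),
\]
which belongs to $\FC$. We have $\Var_\mu(G)=v(\lambda)$ and $\Osc(G)\le2$. Since $|\tanh'|\le1$, \eqref{eq:grad} gives $\E_{OU}(G,G)\le\lambda^2Q_1(a)/Q_F(a)$. Thus
\[
\big(v(\lambda)-4r\big)\,Q_F(a)\le A\lambda^2Q_1(a),
\]
and this also holds when $Q_F(a)=0$. As $\lambda\to\infty$, $v(\lambda)\to1>4r$, so Lemma \ref{lem:K} shows that $K_F^*$ is bounded. If $r=0$, divide by $\lambda^2$ and use $v(\lambda)/\lambda^2\to1$ as $\lambda\to0$ to get $Q_F\le AQ_1$.
\end{proof}

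We can now prove the theorem of Wu--Wen.

\begin{thm}[\textbf{Logarithmic Sobolev and Poincar\'e inequalities, O-U case}]\label{thm:main}
Under {\rm(S1)} and {\rm(S2)}, each of the four properties below implies the others.
\begin{enumerate}
\item[$(i)$] $\|K_F^*\|<\infty$.
\item[$(ii)$] For some $C_{LS}\in[0,\infty)$,
\[
\Ent_\mu(G^2)\le C_{LS}\,\E_{OU}(G,G),\qquad G\in\D(\E_{OU}).
\]
\item[$(iii)$] For some $C_P\in[0,\infty)$,
\[
\Var_\mu(G)\le C_P\,\E_{OU}(G,G),\qquad G\in\D(\E_{OU}).
\]
\item[$(iv)$] For some $\alpha:(0,1)\to(0,\infty)$ and all $r\in(0,1)$,
\[
\Var_\mu(G)\le\alpha(r)\,\E_{OU}(G,G)+r\Osc(G)^2,\qquad G\in\D(\E_{OU}).
\]
\end{enumerate}
When they hold, the optimal constants are $C_{LS}=2\|K_F^*\|^2$ and $C_P=\|K_F^*\|^2$.
\end{thm}

\begin{proof}
$(i)\Rightarrow(ii)$. By Lemma \ref{lem:K} and \eqref{eq:grad}, $\E\le\|K_F^*\|^2\E_{OU}$ on $\FC$. Theorem \ref{thm:damped} gives $(ii)$ with $C_{LS}=2\|K_F^*\|^2$ on $\FC$, and hence on $\D(\E_{OU})$.

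$(ii)\Rightarrow(iii)$. Any $G\in\FC$ is bounded, so \eqref{eq:taylor} gives
\[
\Ent_\mu\big((1+\delta G)^2\big)=2\delta^2\Var_\mu(G)+o(\delta^2),\qquad\delta\to0 .
\]
The energy of $1+\delta G$ is $\delta^2\E_{OU}(G,G)$. Hence $(iii)$ holds on $\FC$ with $C_P=C_{LS}/2$, and it passes to limits in the form norm.

$(iii)\Rightarrow(iv)$. Take $\alpha\equiv C_P+1$.

$(iv)\Rightarrow(i)$. Apply Proposition \ref{prop:weak} with $r=\frac18$.

We have obtained the constants $2\|K_F^*\|^2$ and $\|K_F^*\|^2$. By Proposition \ref{prop:weak} with $r=0$, every admissible $C_P$ is at least $\|K_F^*\|^2$. By the second implication, every admissible $C_{LS}$ is then at least $2\|K_F^*\|^2$.
\end{proof}

\begin{remark}
The proof needs $(iv)$ at only one value $r<\frac14$. This range cannot be enlarged, since $\Var_\mu(G)\le\frac14\Osc(G)^2$ always holds.
\end{remark}

The $L^2$ form requires no condition on $K_F^*$.

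\begin{thm}[\textbf{Logarithmic Sobolev inequality, $L^2$ case}]\label{thm:L2}
For every $G\in\D(\E_{L^2})$,
\[
\Ent_\mu(G^2)\le2\|F\|_{L^2([0,T]^2)}^2\,\E_{L^2}(G,G).
\]
\end{thm}

\begin{proof}
The Cauchy--Schwarz inequality and \eqref{eq:moment} give
\[
Q_F(a)=\int\langle a,\gamma\rangle^2\mu(\mathrm d\gamma)\le\|F\|^2_{L^2([0,T]^2)}\|a\|_2^2 .
\]
Take $a=DG(x)$ for $G\in\FC$, and apply \eqref{eq:grad} and Theorem \ref{thm:damped}.
\end{proof}

\subsection{Fractional Brownian motion}

It remains to decide when $K_F^*$ is bounded for $F=K_H$. The covariance \eqref{eq:RH} suffices for this.

\begin{cor}[\textbf{Fractional Wiener measure}]
Let $\mu$ be the law of fractional Brownian motion on $[0,T]$ with Hurst index $H\in(0,1)$.
\begin{enumerate}
\item[$(1)$] If $H<\frac12$, then $\E_{OU}$ satisfies no weak Poincar\'e inequality.
\item[$(2)$] If $H\ge\frac12$, then $\E_{OU}$ satisfies the logarithmic Sobolev inequality with constant $4H(T/2)^{2H-1}$.
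\item[$(3)$] For every $H$, the logarithmic Sobolev inequality holds for $\E$ with constant $2$, and for $\E_{L^2}$ with constant $2T^{2H+1}/(2H+1)$.
\end{enumerate}
\end{cor}

\begin{proof}
$(1)$ Testing on $1_{[0,t]}$ gives $\|K_F^*\|^2\ge R(t,t)/t=t^{2H-1}$, which is unbounded as $t\downarrow0$. Apply Theorem \ref{thm:main}.

$(2)$ Let $g=\sum_ic_i1_{(t_{i-1},t_i]}$ with $0=t_0<\dots<t_m=T$, and let $\sigma_{ij}$ be the covariance of the increments of $B^F$ over the $i$-th and $j$-th intervals. For two distinct intervals of lengths $p,q$ at distance $d$,
\[
2\sigma_{ij}=(d+p+q)^{2H}-(d+p)^{2H}-(d+q)^{2H}+d^{2H}\ge0,
\]
because $x^{2H}$ is convex. Using $2c_ic_j\le c_i^2+c_j^2$, as in Schur's test, we get
\[
\|K_F^*g\|_2^2=\sum_{i,j}c_ic_j\sigma_{ij}\le\sum_ic_i^2\sum_j\sigma_{ij}
=\sum_ic_i^2\big(R(t_i,T)-R(t_{i-1},T)\big).
\]
For $0<t<T$, concavity of $x^{2H-1}$ gives
\[
\partial_tR(t,T)=H\big(t^{2H-1}+(T-t)^{2H-1}\big)\le2H(T/2)^{2H-1}.
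\]
Hence $\|K_F^*g\|_2^2\le2H(T/2)^{2H-1}\|g\|_2^2$, and Theorem \ref{thm:main} applies.

$(3)$ Combine Theorems \ref{thm:damped} and \ref{thm:L2} with \eqref{eq:moment}.
\end{proof}

\end{document}
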